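# On the optimal use of history in randomized multiple row-action methods for linear feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study pseudoinverse-free methods for a consistent system $Ax\le b$ that use blocks of $\tau$ rows, sampled independently with probabilities proportional to their squared norms. Let $\kappa=L^2\|A\|_F^2$, where $L$ is a Hoffman constant. With momentum, the best known worst-case bound for halving the distance to the feasible set is $O(\kappa/\tau+\sqrt\kappa)$ block steps. We propose a method that stores earlier block directions as cutting planes. Given $\kappa$ and a bound $R$ on the initial distance, it reaches distance $R/2$ with probability at least $4/5$ after $O(\kappa/\tau+\kappa^{1/3})$ products with blocks. The range in which larger blocks give a proportional speed-up therefore extends from $\tau=\sqrt\kappa$ to $\tau=\kappa^{2/3}$, for every matrix. The bound is optimal up to an absolute constant among methods that move in the span of their block directions. The count excludes auxiliary convex programs, whose size is bounded in terms of the number of steps alone.

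**Keywords:** linear feasibility; Kaczmarz method; multiple row-action method; history information; block size; optimal complexity

## 1. Introduction

We are concerned with the system of linear inequalities
$$Ax\le b,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has no zero rows and $m$ may be very large. The feasible set $S$ is assumed to be nonempty. Let $L$ be a Hoffman constant of the system [1], and put $\kappa=L^2\|A\|_F^2$.

The relaxation method [2, 3] projects the iterate onto one violated inequality at a time,
$$x^{k+1}=x^k-\frac{(A_{i,:}x^k-b_i)^+}{\|A_{i,:}\|^2}A_{i,:}^T .\tag{1.2}$$
Following the randomized Kaczmarz method [4], Leventhal and Lewis [5] chose $i$ with probability proportional to $\|A_{i,:}\|^2$. They showed that $O(\kappa)$ steps then halve the root mean square distance to $S$. Greedy sampling and momentum were added in [6, 7].

To use many rows at once without a pseudoinverse, one can merge the violated rows of a block into a single surrogate inequality [8]. The randomized multiple row-action (RMR) method of Song, Bao, Xing and Li [9] has this form:
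$$z^k=x^k-\alpha\frac{\|\eta_k\|^2}{\|A^T\eta_k\|^2}A^T\eta_k,\qquad x^{k+1}=(1-\xi)z^k+\xi z^{k-1}.\tag{1.3}$$
Here $\eta_k$ is the positive part of the residual on a random block of a fixed partition. The value $\xi=0$ gives RMR, and $\xi\ne0$ gives its generalization GRMR. In the experiments of [9] a negative $\xi$ saves steps, but the proved rates for GRMR do not improve on that for RMR. This raises a basic question: how much can blocks and history gain together, if the history is used in the best possible way?

For blocks of $\tau$ independently sampled rows, the following bounds per halving are known. Averaged projections need $O(\kappa/\tau+L^2\|A\|_2^2)$ steps [10]. The accelerated minibatch method of Woodworth and Srebro [11] needs $O(\kappa/\tau+\sqrt\kappa)$ steps, and their rate is optimal for general smooth convex losses. The term $\sqrt\kappa$ can be refined to $L\|A\|_2$ [12], which is the same in the worst case. For equations, Garg and Dereziński [13] recently obtained $\kappa/\tau+\sqrt\kappa$, up to a logarithm, with classical momentum. In all these results the worst-case gain from larger blocks ends by $\tau=\sqrt\kappa$.

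Faster rates have been obtained with access to the whole problem. Liu et al. [14] minimize quadratics with $\tilde O(\kappa^{1/3})$ exact gradients by deflating large eigenvalues. Their extension to other functions assumes a Lipschitz Hessian, which $\|(Ax-b)^+\|^2$ does not have. Query-efficient methods for the related hard-margin classification problem are studied in [15]. In [16], stored cutting planes improve worst-case rates for nonsmooth problems with an exact oracle.

In this paper we show that, for independently sampled blocks and methods that move in the span of their block directions, the answer is
$$\Theta\big(\kappa/\tau+\kappa^{1/3}\big)\tag{1.4}$$
steps per halving with constant success probability. The upper bound (Theorem 2) needs $\kappa$ and a bound on the initial distance, but no paving or incoherence assumption. In particular, $O(\kappa^{1/3})$ blocks of $\kappa^{2/3}$ rows suffice. This is the same number of rows, up to a constant, as in the bound for (1.2). Theorem 1 also gives a residual bound that does not involve $L$ and that adapts to the singular values of $A$.

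The main obstacle is noise. At the critical block size, a sampled inequality can fluctuate far more than the accuracy we want to reach. We therefore keep each block until the current point passes a test on that block. This makes the point depend on the block, and we bound the resulting bias by the movement of a suitable center of the stored cuts. A single potential controls both this movement and the number of cuts.

Several ingredients are adapted from earlier work. The center is a regularized version of the inscribed ellipsoid center [17], and the determinant bound resembles that of the second-order perceptron [18]. Cuts are combined with averaged iterates in accelerated level methods [19], and blocks are reused in minibatch proximal methods [20]. Our sampling lemmas use the contraction argument of [21] and a PAC-Bayesian margin argument [22]. The second of them is a local variant of the bounds in [23].

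Section 2 fixes the notation and proves the auxiliary lemmas. Section 3 presents the method and its convergence analysis. Section 4 contains the lower bound, and Section 5 concludes.

## 2. Preliminaries and notations

We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_H^2=y^THy$, $c^+=\max\{c,0\}$ and $\log^+t=(\log t)^+$. The distance from $x$ to $S$ is $d(x,S)$. The symbols $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change between occurrences. Singular values $\sigma_i(X)$ are listed in decreasing order and extended by zeros. We use the standard inequalities [24]
$$\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\quad \sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y),\quad \sigma_i(X)\le\frac{\|X\|_F}{\sqrt i}.\tag{2.1}$$

A *random row* is an index $i$ drawn with probability $\|A_{i,:}\|^2/\|A\|_F^2$. Its unit normal and residual are
$$a=A_{i,:}^T/\|A_{i,:}\|,\qquad r(x)=(A_{i,:}x-b_i)/\|A_{i,:}\|.$$
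A *block* consists of $\tau$ independent random rows, and $\ell=1+\log\tau$. For a function $h$ of the row, $\mathcal Ph$ is its expectation and $\hat{\mathcal P}h$ is its average over a block. We put
$$F(x)=\mathcal P\big[(r(x)^+)^2\big]=\frac{\|(Ax-b)^+\|^2}{\|A\|_F^2},\qquad M=\mathcal P[aa^T]=\frac{A^TA}{\|A\|_F^2}.$$
The eigenvalues $\lambda_i=\sigma_i^2(A)/\|A\|_F^2$ of $M$ sum to one.

**Lemma 1** (Hoffman [1]). *There is $L>0$ such that $d(x,S)\le L\|(Ax-b)^+\|$ for all $x$.*

Thus $d(x,S)^2\le\kappa F(x)$. Since $r(x)^+\le d(x,S)$, we have $\kappa\ge1$.

Fix $x^0\in\mathbb R^n$ and $\theta>0$. For $z\in\mathbb R^n$ and $\Sigma\succ0$, define
$$E(z,\Sigma)=\{z+\theta\Sigma^{1/2}u:\|u\|\le1\},\qquad \varphi(z,\Sigma)=\frac{\|z-x^0\|^2}{\theta^2}+\operatorname{tr}\Sigma-\log\det\Sigma-n .$$
Note that $\varphi(z,\Sigma)\ge\|z-x^0\|^2/\theta^2$. For a closed convex set $K$ with nonempty interior, let
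$$\Phi(K)=\inf\{\varphi(z,\Sigma):E(z,\Sigma)\subseteq K\}.$$
We call $z$ a *center* of $K$, with *value* $\varphi(z,\Sigma)$, if $E(z,\Sigma)\subseteq K$ and $\varphi(z,\Sigma)\le\Phi(K)+1/60$. The point $x^0$ is a center of $\mathbb R^n$ with value $0$.

**Lemma 2.** *Let $z$ be a center of $K$ and let $g\ne0$. Let $K'\subseteq\{u\in K:g^T(u-z)\le0\}$ be closed and convex with nonempty interior, and let $z'$ be a center of $K'$. Then*
$$\Phi(K')-\Phi(K)>\tfrac15,\qquad \|z'-z\|^2\le3\theta^2\big(\Phi(K')-\Phi(K)\big).$$

*Proof.* Let $\Sigma$ and $\Sigma'$ be the associated matrices and $\bar\varphi$ the mean of the two values. Write $\Sigma=TT^T$ and $\Sigma'=TD^2T^T$, with $T$ invertible and $D$ positive diagonal. Put
$$\bar z=\frac{z+z'}2,\quad e=\frac{z'-z}{2\theta},\quad G=TDT^T,\quad G'=\tfrac14T(I+D)^2T^T .$$
For a vector $y$, let $h=\|T^Ty\|$ and $h'=\|DT^Ty\|$. Both ellipsoids lie in $K$, so the support function of $K$ at $y$ is at least $y^T\bar z+\theta\mu$, where $\mu=\max\{h-y^Te,\ h'+y^Te\}$. We have
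$$\mu\ge\frac{h+h'}2\ge\sqrt{y^TG'y},\qquad \mu^2-(y^Te)^2\ge hh'\ge y^TGy .$$
Hence $E(\bar z,G')$ and $E(\bar z,G+ee^T)$ lie in $K$. Moreover, $G\preceq G'\preceq(\Sigma+\Sigma')/2$ and $(\det G)^2=\det\Sigma\det\Sigma'$. Evaluating $\varphi$ on these two ellipsoids and using the parallelogram law gives
$$\bar\varphi-\Phi(K)\ge\|e\|^2+\sum_i\log\frac{(1+D_{ii})^2}{4D_{ii}},\qquad \bar\varphi-\Phi(K)\ge\log(1+e^TG^{-1}e).\tag{2.2}$$
Every term of the sum is nonnegative.

Now take $y=g$. Since $E(z',\Sigma')\subseteq K'$, we have $|g^Te|\ge h'/2$. If $h'\ge h/2$, then
$$e^TG^{-1}e\ge\frac{(g^Te)^2}{g^TGg}\ge\frac{h'}{4h}\ge\frac18 .$$
Otherwise some $D_{ii}<1/2$. In both cases (2.2) gives $\bar\varphi-\Phi(K)\ge\log(9/8)$. As $2\bar\varphi\le\Phi(K)+\Phi(K')+1/30$, the increase of $\Phi$ is at least $2\log(9/8)-1/30>1/5$. The first inequality in (2.2) also gives $4\|e\|^2\le2(\Phi(K')-\Phi(K))+1/15$, and the second claim follows. ∎

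**Lemma 3.** *Let $K=\{u:g_t^T(u-x^*)\le s_t,\ t=1,\dots,T\}$ with all $s_t>0$, and let $X$ have columns $\theta g_t/s_t$. Then*
$$\Phi(K)\le\|x^*-x^0\|^2/\theta^2+\log\det(I+XX^T).$$

*Proof.* Take $\Sigma=(I+XX^T)^{-1}$. Then $X^T\Sigma X\preceq I$, so $E(x^*,\Sigma)\subseteq K$. Also $\operatorname{tr}\Sigma\le n$. ∎

In the next two lemmas, $\delta(z)=\psi(a^Tz)$, where $\psi$ is a $1$-Lipschitz function that may depend on the row. The function $\delta$ and a point $\bar z$ are fixed before the block is drawn.

**Lemma 4.** *Let $c\ge0$ be a function of the row and let $\nu>0$. Then*
$$Z=\sup_z\Big\{(\mathcal P-\hat{\mathcal P})\big[c\,(\delta(z)-\delta(\bar z))\big]-\nu\|z-\bar z\|^2\Big\}$$
*satisfies $Z\ge0$ and $\mathbb EZ\le\mathcal P[c^2]/(\nu\tau)$.*

*Proof.* Taking $z=\bar z$ gives $Z\ge0$. Let $h_i(u)$ be the value of $c(\delta(\bar z+u)-\delta(\bar z))$ on the $i$-th sampled row. Symmetrization with independent signs $\varepsilon_i$ gives
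$$\mathbb EZ\le2\,\mathbb E\sup_u\Big\{\frac1\tau\sum_i\varepsilon_ih_i(u)-\frac\nu2\|u\|^2\Big\}.$$
We may replace each $h_i(u)$ in turn by $c_ia_i^Tu$. Indeed, averaging over $\varepsilon_i$ alone gives
$$\tfrac12\sup_{u,u'}\big\{\Psi(u)+\Psi(u')+(h_i(u)-h_i(u'))/\tau\big\},$$
where $\Psi$ collects the other terms. Here $h_i(u)-h_i(u')\le|c_ia_i^T(u-u')|$, and the absolute value can be dropped by the symmetry in $u,u'$. After these replacements, maximizing over $u$ gives
$$\mathbb EZ\le\frac1\nu\,\mathbb E\Big\|\frac1\tau\sum_i\varepsilon_ic_ia_i\Big\|^2=\frac{\mathcal P[c^2]}{\nu\tau}.\qquad∎$$

**Lemma 5.** *Let $B>0$, and let $(\mathcal Q,\mathcal Q')$ be either $(\mathcal P,\hat{\mathcal P})$ or $(\hat{\mathcal P},\mathcal P)$. There is a random variable $Y\ge0$ with $\mathbb EY\le1$ such that*
$$\mathcal Q[\delta(z)^2]\le\frac65\,\mathcal Q'[\delta(z)^2]+\frac{C_1}\tau\Big(\ell^2\|z-\bar z\|^2+B^2(1+Y)\Big)$$
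*simultaneously for all $z$ for which $|\delta(z)|\le B$ on every row.*

*Proof.* Put $\omega=1/30$ and $\omega'=\omega/(1+\omega)$. Fix $h>0$. Let $\chi_u$ be the indicator of $|\delta(u)|>(1+\omega)h$, and let
$$\Gamma(u)=\tau\omega'\big(\mathcal Q\chi_u-(1+\omega)\mathcal Q'\chi_u\big).$$
The variable $\tau\hat{\mathcal P}\chi_u$ is binomial. Since $1-e^{-\omega}\ge\omega'$ and $e^{\omega'}-1\le\omega$, its moment generating function gives $\mathbb Ee^{\Gamma(u)}\le1$ for both choices of $(\mathcal Q,\mathcal Q')$.

Let $\pi_z$ be the Gaussian law with mean $z$ and covariance $\omega^2h^2I/(2\ell)$. Put $Y_h=\int e^{\Gamma}d\pi_{\bar z}$, so that $\mathbb EY_h\le1$. The variational inequality for relative entropy gives, for all $z$,
$$\int\Gamma\,d\pi_z\le\mathrm{KL}(\pi_z\|\pi_{\bar z})+\log Y_h\le\frac{\ell\|z-\bar z\|^2}{\omega^2h^2}+Y_h .$$
For each row, $|\delta(u)-\delta(z)|>\omega h$ has $\pi_z$-probability at most $2e^{-\ell}\le1/\tau$. Therefore
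$$\mathbf 1\{|\delta(z)|>(1+2\omega)h\}-\frac1\tau\le\int\chi_u\,d\pi_z(u)\le\mathbf 1\{|\delta(z)|>h\}+\frac1\tau .$$
Combining the last two displays, we obtain
$$\mathcal Q\{|\delta(z)|>(1+2\omega)h\}\le(1+\omega)\,\mathcal Q'\{|\delta(z)|>h\}+\frac C\tau\Big(\frac{\ell\|z-\bar z\|^2}{h^2}+1+Y_h\Big).$$

Multiply by $2h$ and integrate over $[B/\sqrt\tau,B]$. The integral of the left side over $(0,\infty)$ equals $\mathcal Q[\delta(z)^2]/(1+2\omega)^2$, and the omitted ranges contribute at most $B^2/\tau$. The claim follows with $Y=B^{-2}\int_{B/\sqrt\tau}^B2hY_h\,dh$, because $(1+2\omega)^2(1+\omega)\le6/5$. ∎

## 3. The centered multiple row-action method and convergence analysis

The centered RMR (CRMR) method is given in Algorithm 1. Its vector $g$ is a positive multiple of the direction $A^T\eta_k$ in (1.3), formed from the normalized rows of the block. The history is stored in a polyhedron $K$, and the iterate is the mean of the accepted centers of $K$. Centers are chosen by any fixed rule.

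> **Algorithm 1: The CRMR method for $Ax\le b$**
>
> **Input** $x^0$, a positive bound $R\ge d(x^0,S)$, block size $\tau$, number of stages $N$, tolerance $\epsilon>0$.
>
> 1. Set $\theta^2=20R^2/N$, $\Delta=N\epsilon/2$, $K=\mathbb R^n$ and $z=z^0=x^0$. For $j=1,\dots,N$, perform Steps 2–5.
> 2. Draw a fresh block, with average $\mathcal P_j$. Evaluate $c_j=(j-1)\,r(x^{j-1})^+$ on its rows.
> 3. Set $y=\big((j-1)x^{j-1}+z\big)/j$. Evaluate $\eta=j\,r(y)^+$ on the block.
> 4. If $\mathcal P_j\big[\eta^2-c_j^2+\frac12(\eta-c_j)^2\big]\le\Delta$, set $x^j=y$ and $z^j=z$. Stage $j$ is complete.
> 5. Otherwise make a *cut*: set $g=\mathcal P_j[\eta a]$, replace $K$ by $\{u\in K:g^T(u-z)\le0\}$, and replace $z$ by a center of $K$. If its value exceeds $N/5$, declare failure and return $x^0$. If not, repeat Step 3 with the same block.
>
> **Output** $x^N$.

In the analysis, $c_j$ and $\eta$ are regarded as functions on all rows. Let $x^*$ be the projection of $x^0$ onto $S$, and define
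$$\delta_j(z)=\big((j-1)r(x^{j-1})+r(z)\big)^+-c_j .$$
Then $\eta=c_j+\delta_j(z)$, and $\delta_j$ has the form required in Lemmas 4 and 5. The test in Step 4 reads
$$\mathcal P_j\big[2c_j\delta_j(z)+\tfrac32\delta_j(z)^2\big]\le\Delta.\tag{3.1}$$

We first record the properties that hold for every choice of blocks.

**Lemma 6.** *Every run of Algorithm 1 has the following properties.*

1. *At each cut, $s=g^T(z-x^*)$ satisfies $s\ge\Delta/2$ and $\mathcal P_j[\delta_j(z)^2]\le2s^2/\Delta$. In particular, $g\ne0$ and $x^*$ stays in the interior of $K$.*
2. *There are at most $N$ cuts.*
3. *All iterates, and all centers used in Step 3, lie within $2R$ of $x^0$. For these centers, $|\delta_j(z)|\le7R$ on every row.*
4. *The sum of $\|z^j-z^{j-1}\|^2$ over the completed stages is at most $12R^2$.*

*Proof.* Write $v=(j-1)r(x^{j-1})$ and $\delta=\delta_j(z)$. Since $\eta=(v+r(z))^+$ and $v\le c_j$,
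$$\eta\,r(z)=\eta^2-\eta v\ge\eta(\eta-c_j)=c_j\delta+\delta^2 .$$
As $r(x^*)\le0$, we have $s\ge\mathcal P_j[\eta\,r(z)]$. When (3.1) fails, it follows that $2s>\Delta+\frac12\mathcal P_j[\delta^2]$. This and the arithmetic–geometric mean inequality prove part 1.

By Lemma 2, after $t\ge1$ cuts the value of the center exceeds $t/5$. This proves part 2.

A center of value at most $N/5$ satisfies $\|z-x^0\|^2\le\theta^2N/5=4R^2$. The same bound then holds for the averages $x^j$ and $y$. Hence
$$|\delta|\le(j-1)\|y-x^{j-1}\|+r(y)^+\le\|z-x^{j-1}\|+\|y-x^*\|\le7R .$$

For part 4, apply Lemma 2 to the sets $K$ at the start and the end of each completed stage that contains a cut. In the other completed stages $z^j=z^{j-1}$. The increases of $\Phi$ add up to at most $N/5$, so the sum is at most $3\theta^2N/5=12R^2$. ∎

Each run therefore draws at most $N$ blocks and forms at most $4N$ products of a block, or its transpose, with a vector.

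**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Assume that (1.1) is consistent, that $R\ge d(x^0,S)$, and that*
$$C_0\frac{(N+\ell^2)R^2}{\tau N^2}\le\epsilon,\qquad C_0\sum_{i}\log^+\frac{C_0\lambda_iR^2}{\epsilon N^2}\le N.\tag{3.2}$$
*Then, with probability at least $4/5$, the CRMR method does not fail and $F(x^N)\le\epsilon$.*

*Proof.* The constants $C,C_1,\dots,C_4$ below do not depend on $C_0$, which we take sufficiently large. Put
$$\gamma=\frac{N+\ell^2}\tau,\qquad \nu=\frac{N\Delta}{96R^2},\qquad V_j=j^2F(x^j)=\mathcal P[c_{j+1}^2].$$
The first condition in (3.2) gives
$$\gamma R^2\le2N\Delta/C_0,\qquad R^2/\tau\le2\Delta/C_0.\tag{3.3}$$

*Step 1: a good event.* Call stage $j$ *regular* if it is started and $V_i\le2N\Delta$ for all $i<j$. This property is determined before block $j$ is drawn, and so are $c_j$, $\delta_j$ and $z^{j-1}$. For a regular stage define
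$$\mu_j=(\mathcal P-\mathcal P_j)\big[c_j\delta_j(z^{j-1})\big],\qquad \zeta_j=(\mathcal P_j-\mathcal P)[c_ja].$$
We use three more variables, each defined conditionally on the earlier blocks.

- $Z_j$ comes from Lemma 4 with $c=c_j$, $\delta=\delta_j$ and $\bar z=z^{j-1}$.
- $Y_j$ comes from Lemma 5 with $\mathcal Q=\mathcal P$, $\delta=\delta_j$, $\bar z=z^{j-1}$ and $B=7R$.
- $Y_j'$ comes from Lemma 5 with $\mathcal Q=\mathcal P_j$, $\delta(z)=a^Tz$, $\bar z=0$ and $B=1$.

For all other $j\le N$, set these five quantities to zero.

The $\mu_j$ are martingale differences. By Lemma 6(3), their conditional variances are at most $49R^2V_{j-1}/\tau\le98R^2N\Delta/\tau$. We also have
$$\mathbb E\sum_jZ_j\le\frac{192NR^2}\tau,\qquad \mathbb E\sum_j(Y_j+Y'_j)\le2N,\qquad \mathbb E\sum_j\|\zeta_j\|^2\le\frac{2N^2\Delta}\tau .$$
By (3.3), Doob's maximal inequality and Markov's inequality, each of the following bounds fails with probability at most $1/20$:
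$$\max_{J}\Big|\sum_{j\le J}\mu_j\Big|\le\frac{N\Delta}8,\quad \sum_jZ_j\le\frac{N\Delta}8,\quad \sum_j(Y_j+Y_j')\le40N,\quad \sum_j\|\zeta_j\|^2\le\frac{40N^2\Delta}\tau.\tag{3.4}$$
From now on we assume that all four hold.

*Step 2: accepted points are good for the whole system.* Let stage $j$ be regular and complete. Abbreviate $\delta_j=\delta_j(z^j)$ and $\rho_j=\|z^j-z^{j-1}\|$. Since $c_{j+1}=c_j+\delta_j$, the test (3.1) gives
$$\begin{aligned}V_j-V_{j-1}+\tfrac14\mathcal P[\delta_j^2]&=\mathcal P\big[2c_j\delta_j+\tfrac54\delta_j^2\big]\\&\le\Delta+2(\mathcal P-\mathcal P_j)[c_j\delta_j]+\tfrac54\big(\mathcal P[\delta_j^2]-\tfrac65\mathcal P_j[\delta_j^2]\big)\\&\le\Delta+2(\mu_j+Z_j+\nu\rho_j^2)+\frac{5C_1}{4\tau}\big(\ell^2\rho_j^2+49R^2(1+Y_j)\big).\end{aligned}$$
The last line is valid although $z^j$ depends on block $j$, because Lemmas 4 and 5 are uniform in $z$.

Suppose that stages $1,\dots,J$ are regular and complete. Summing, and using $V_0=0$, Lemma 6(4), (3.3) and (3.4), we get
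$$V_J+\frac14\sum_{j\le J}\mathcal P[\delta_j^2]\le N\Delta+\frac34N\Delta+C\gamma R^2\le2N\Delta.\tag{3.5}$$
By induction, every started stage is regular and (3.5) holds for every completed stage. If there is no failure, then $F(x^N)\le2\Delta/N=\epsilon$. It remains to exclude failure.

*Step 3: the structure of the cuts.* Suppose that failure occurs in stage $J$, after $T\le N$ cuts. Let $H=M+\gamma I$. The definition of $Y_j'$ and (3.4) give $\mathcal P_j[aa^T]\preceq C_2H$ for all $j\le J$. By the Cauchy–Schwarz inequality, every real function $h$ of the row satisfies
$$\|\mathcal P[ha]\|_{H^{-1}}^2\le\mathcal P[h^2],\qquad \|\mathcal P_j[ha]\|_{H^{-1}}^2\le C_2\mathcal P_j[h^2].\tag{3.6}$$
Put $p_j=\mathcal P_j[c_ja]$. Then $p_1=0$ and $p_{j+1}-p_j=\mathcal P[\delta_ja]+\zeta_{j+1}-\zeta_j$. Since $H\succeq\gamma I$ and $\gamma\ge N/\tau$, the bounds (3.4)–(3.6) give
$$\sum_{j<J}\|p_{j+1}-p_j\|_{H^{-1}}^2\le24N\Delta+\frac6\gamma\cdot\frac{40N^2\Delta}\tau\le264N\Delta.\tag{3.7}$$

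Let cut $t$ be made in stage $j(t)$ at the center $u_t$, with direction $g_t$ and $s_t=g_t^T(u_t-x^*)$. Then
$$g_t=p_{j(t)}+\mathcal P_{j(t)}\big[\delta_{j(t)}(u_t)\,a\big].$$
The matrix $X$ of Lemma 3 thus factors as
$$X=\theta H^{1/2}\big(W+W'UD\big).\tag{3.8}$$
Here $W$ has columns $H^{-1/2}(g_t-p_{j(t)})/s_t$, and $W'$ has columns $H^{-1/2}(p_{j+1}-p_j)$ for $j<J$. Further, $U_{jt}=\mathbf 1\{j<j(t)\}$ and $D=\operatorname{diag}(1/s_t)$. Lemma 6(1), (3.6) and (3.7) imply
$$\|W\|_F^2\le2C_2N/\Delta,\qquad\|W'\|_F^2\le264N\Delta,\qquad\|D\|_2\le2/\Delta .$$

*Step 4: the determinant.* Each column of $U$ consists of fewer than $N$ ones followed by zeros. For $1\le q\le N$, round the number of ones in each column down to a multiple of $\lceil N/q\rceil$. The resulting matrix has rank at most $q-1$ and differs from $U$ in at most $N^2/q$ entries. By (2.1), $\sigma_{2q-1}(U)\le N/q$, and hence
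$$\sigma_{4q-3}(W+W'UD)\le\sigma_q(W)+\sigma_q(W')\,\sigma_{2q-1}(U)\,\|D\|_2\le C\Delta^{-1/2}(N/q)^{3/2}.$$
Taking $q=\lceil i/4\rceil$ gives $\sigma_i(W+W'UD)\le C_3\Delta^{-1/2}(N/i)^{3/2}$ for $i\le N$.

Put $w_i=C_0\lambda_iR^2/(\epsilon N^2)$. We have $\theta^2/\Delta=40R^2/(\epsilon N^2)$ and $C_0\gamma R^2/(\epsilon N^2)\le1$. So (3.8) and (2.1) yield
$$\sigma_{2i}^2(X)\le\sigma_{2i-1}^2(X)\le\frac{C_4}{C_0}\max\{1,w_i\}\Big(\frac Ni\Big)^3 .$$
The matrix $X$ has at most $N$ columns, and $\int_0^\infty\log(1+t^{-3})\,dt<4$. Therefore
$$\begin{aligned}\log\det(I+XX^T)&\le2\sum_i\log^+w_i+2\sum_{i\ge1}\log\Big(1+\frac{C_4N^3}{C_0i^3}\Big)\\&\le\frac{2N}{C_0}+8N\Big(\frac{C_4}{C_0}\Big)^{1/3}\le\frac N{10}.\end{aligned}$$
By Lemma 3, the value of the last center is at most $N/20+N/10+1/60<N/5$. This contradicts the failure rule. ∎

**Theorem 2.** *Assume that (1.1) is consistent and $R\ge d(x^0,S)$. For a sufficiently large absolute constant $C$, each of the following conclusions holds for the CRMR method with probability at least $4/5$.*

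1. *If $\epsilon\ge CR^2\big(\frac1{N\tau}+\frac1{N^3}\big)$, then $F(x^N)\le\epsilon$.*
2. *If $\epsilon=R^2/(4\kappa)$ and $N\ge C(\kappa/\tau+\kappa^{1/3})$, then $d(x^N,S)\le R/2$.*
3. *If $\epsilon=R^2/(4\kappa)$ and, for some integer $k\ge0$,*
$$N\ge C\Big(\frac\kappa\tau+L\sigma_{k+1}(A)+k\log(2\kappa)+\log^2(2\kappa)\Big),$$
*then $d(x^N,S)\le R/2$.*

*Proof.* We verify (3.2). For part 1, note that $\ell^2\le9\sqrt\tau$ and
$$\frac2{N^2\sqrt\tau}\le\frac1{N\tau}+\frac1{N^3}.$$
This gives the first condition. The second follows from $\log^+t\le t$ and $\sum_i\lambda_i=1$. Part 2 follows from part 1 and Lemma 1, after enlarging $C$.

For part 3, the first condition holds if $N\ge8C_0\kappa/\tau$ and $N^2\ge8C_0\kappa\ell^2/\tau$. When $\tau\le\kappa^2$, we have $\ell=O(\log(2\kappa))$. When $\tau>\kappa^2$, we have $\kappa\ell^2/\tau\le9$. So the hypothesis implies both inequalities.

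Finally, $\lambda_iR^2/\epsilon=4L^2\sigma_i^2(A)$. The terms of the sum in (3.2) therefore vanish for $i>k$, and each of the others is at most $\log(4C_0\kappa)$. ∎

**Remark 1.** Part 1 does not involve $L$, $m$ or $n$. Under the same sampling, the bound of [11] is $O\big(R^2(\frac1{N\tau}+\frac1{N^2})\big)$. Part 3 with $k=0$ recovers the bound $\kappa/\tau+L\|A\|_2$ up to an additive $\log^2(2\kappa)$. For $k>0$, each of the $k$ largest singular values costs only a logarithm, and no singular vectors are computed. Consistent equations are covered by writing each one as two inequalities.

**Remark 2.** A center can be computed in the span $\mathcal V$ of the stored directions. Project $z$ onto $x^0+\mathcal V$, and replace $\Sigma$ by its compression to $\mathcal V$ together with the identity on $\mathcal V^\perp$. This preserves all constraints, and by Fischer's determinant inequality it does not increase $\varphi$.

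In the variables $(z,\Sigma^{1/2})$, what remains is a convex program with $O(N^2)$ variables and at most $N$ second-order cone constraints. It must be solved to absolute accuracy $1/60$. Apart from sampling and at most $N$ such programs, a run takes $O(nN(\tau+N))$ arithmetic operations. For $\sqrt\kappa\le\tau\le\kappa^{2/3}$ and $N\asymp\kappa/\tau$, this is $O(n\kappa)$.

Restarting gives linear convergence with high probability.

**Theorem 3.** *Assume that (1.1) is consistent, and that $\kappa$ and a bound $R\ge d(x^0,S)$ are given. Let $p\ge1$ be an integer, $0<\beta<1/2$, and $p'=\lceil4p+8\log(2/\beta)\rceil$. A restarted CRMR method finds, with probability at least $1-\beta$, a point with $d(x,S)\le2^{-p}R$. The number of products with blocks is*
$$O\Big(p'\Big(\kappa^{1/3}+\frac\kappa\tau\log\frac{p'}\beta\Big)\Big).$$

*Proof.* Maintain a pair $(x,R)$ and perform $p'$ trials. A trial runs Algorithm 1 from $x$, with $\epsilon=R^2/(16\kappa)$ and $N=\lceil C(\kappa/\tau+\kappa^{1/3})\rceil$, and obtains $x'$. It then estimates $F(x')$ by averaging over $\lceil C\kappa\log(p'/\beta)/\tau\rceil$ fresh blocks. If the estimate is at most $2\epsilon$, it accepts and replaces $(x,R)$ by $(x',R/2)$.

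Suppose that $d(x,S)\le R$ before a trial. By Lemma 6(3), each averaged term lies in $[0,9R^2]=[0,144\kappa\epsilon]$. By Chernoff's bound, a point with $F(x')\le\epsilon$ is rejected with probability at most $\beta/(2p')$. The same bound holds for accepting a point with $F(x')>4\epsilon$.

If $F(x')\le4\epsilon$, then $d(x',S)\le R/2$. So the invariant $d(x,S)\le R$ holds throughout with probability at least $1-\beta/2$.

While it holds, Theorem 2(1) shows that each trial accepts with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, the probability that the invariant holds throughout and fewer than $p'/4$ trials accept is at most $e^{-p'/8}\le\beta/2$. Since $p'/4\ge p$, the result follows. ∎

## 4. Lower bounds

A *span method* proceeds as follows. At step $t$ it selects a point $y^t\in x^0+\operatorname{span}\{g_1,\dots,g_{t-1}\}$ and a block, which is either fresh or was drawn earlier. It forms $g_t=A^T\eta_t$, where $\eta_t$ is supported on the rows of that block violated at $y^t$. After $T$ steps it outputs a point of $x^0+\operatorname{span}\{g_1,\dots,g_T\}$.

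All coefficients are arbitrary and may even depend on $A$ and $b$. With independently sampled blocks, the class contains the iteration (1.3) for any choice of $\alpha$ and $\xi$ at each step, and minibatch gradient methods with any momentum. By Remark 2 it also contains the CRMR method, with $T\le2N$.

**Theorem 4.** *Let $\kappa\ge2$ and $\tau\ge1$. Suppose that a span method with $T$ steps outputs a point $x$ with $d(x,S)\le\frac12d(x^0,S)$, with probability at least $1/2$, on every consistent system with $L^2\|A\|_F^2\le\kappa$. Then*
$$T\ge\max\Big\{\frac\kappa{2\tau},\ \frac{\kappa^{1/3}}4\Big\}.$$

*Proof.* We use two systems, both with $x^0=0$.

The first is $-x_1\le-1$, $\sqrt{\kappa-1}\,x_2\le0$. Here $L=1$ and $\|A\|_F^2=\kappa$, and the first row is sampled with probability $1/\kappa$. Until it is sampled, all directions vanish and the method stays at $0$. The success probability is therefore at most $T\tau/\kappa$.

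The second is a one-sided version of the classical chain [25]. With $n=\lfloor(\kappa/2)^{1/3}\rfloor$, take
$$1\le x_1\le x_2\le\dots\le x_n .$$
Let $v=(Ax-b)^+$. The point with coordinates $x_i+\sum_{l\le i}v_l$ is feasible and lies within $n\|v\|$ of $x$. Hence we may take $L=n$, and $L^2\|A\|_F^2\le2n^3\le\kappa$.

A point supported on the first $t$ coordinates violates only rows among the first $t+1$. By induction, the output is supported on the first $T$ coordinates, so $d(x,S)^2\ge n-T$. Since $d(0,S)^2=n$, success requires $T\ge3n/4\ge\kappa^{1/3}/4$. ∎

Theorems 2 and 4 together prove (1.4).

**Remark 3.** To pass $\sqrt\kappa$, the coefficients must adapt to the data. This follows from the standard polynomial argument, as in [26]. Consider a method that uses directions $\hat{\mathcal P}[r(y^t)^+a]$ from fresh blocks, with coefficients prescribed in terms of $\kappa$ and $\tau$. Apply it to
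$$\pm\sqrt\lambda\,x_1\le0,\qquad\pm\sqrt{1-\lambda}\,x_2\le0,\qquad x^0=(1,0)^T,$$
where $2/\kappa\le\lambda\le1/2$. The mean direction is linear in $y^t$. So the expected first coordinate of the output is a polynomial in $\lambda$ of degree at most $T$ that equals $1$ at $\lambda=0$. Halving the expected distance requires this polynomial to be at most $1/2$ in modulus on $[2/\kappa,1/2]$. The extremal property of Chebyshev polynomials then gives $T=\Omega(\sqrt\kappa)$.

## 5. Conclusions

We have determined the worst-case number of steps that span methods with independently sampled blocks need to halve the distance to the feasible set of a consistent system. It is $\Theta(\kappa/\tau+\kappa^{1/3})$. The CRMR method attains this bound, so history extends the proportional gain from blocks up to $\tau=\kappa^{2/3}$.

The results count products with blocks. The method stores up to $N$ directions and solves small convex programs, and we have not tested it numerically. Fixed partitions, inconsistent systems, and a cheaper center with the same guarantee remain to be studied.
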